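# Persistent Chains in Diffusion Posterior Sampling: Mode Voting and a Sharp Speed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion posterior sampler of Chang et al. (2025) estimates the posterior score by averaging $m$ inner Langevin chains. Its analysis restarts these chains at every query, while its implementation carries them over. We study what the second algorithm samples, in continuous time. With one chain it is exact. With several, it can select a mode by plurality vote, even if every chain starts from an exact posterior draw. It can also return, with probability close to one, a region of exponentially small posterior mass. We then determine how fast the chains must run for the sampler to be accurate when the denoising densities are strongly log-concave. Let $\tau$ be the ratio of inner to outer speed, $d$ the dimension, and $\Lambda$ the normalized log-Sobolev constant of the terminal posterior. For every $m\ge2$, the worst-case squared Hellinger error of the output is of order $\min\{1,\Lambda d/\tau^2\}$, with constants independent of $m$.

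## 1 Introduction

A Bayesian inverse problem describes an unknown signal in $\mathbb R^d$, given a measurement $\mathbf y$, by the posterior density
$$q(x)\propto \exp\{-\ell_{\mathbf y}(x)\}\,\pi_0(x).$$
Here $\ell_{\mathbf y}$ is the negative log-likelihood and $\pi_0$ is the prior. Uncertainty quantification requires samples that reproduce both the spread of $q$ and the weights of its modes.

Monte Carlo diffusion samplers simulate a reverse diffusion and estimate its score by an inner sampler (Huang et al., 2024; Grenioux et al., 2024). Chang et al. (2025) develop this approach for posteriors with a learned prior score. Their duality theorem gives a window of terminal times in which the inner target is strongly log-concave and the terminal posterior satisfies a log-Sobolev inequality. In this window they prove convergence, provided that many inner chains are run close to equilibrium at every query.

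Their experiments use a cheaper scheme, described in their Appendix L.2. Twenty inner chains advance by a few steps per query and are never restarted. They present this as a heuristic outside their analysis. We call such chains *persistent*, after Tieleman (2008). Persistent chains steer the outer particle while lagging behind it, so their errors are correlated with its motion. This raises two questions:

- *What does the sampler output when its inner chains are persistent?*
- *How fast must the chains run for the output to be accurate, and does adding chains help?*

### 1.1 Contributions

(i) We observe that one persistent chain is exact at every speed. For a Gaussian posterior, each additional chain strictly reduces the output variance.

(ii) For mixtures with well-separated orthogonal modes and a large terminal time, we prove that the output is a plurality vote among the chains. If a central mode of negligible mass is present, it wins whenever every other mode holds fewer than half of the chains. Both statements persist for exponentially long inner runs (Theorem 3.3).

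(iii) In the duality window, we bound the error of the whole sampler, warm-start and reverse diffusion together. The bound has explicit constants, is uniform in $m$, and allows a learned prior score (Theorem 4.2).

(iv) We prove a matching lower bound. For every $m\ge2$, the worst-case threshold for accuracy is $\tau\asymp\sqrt{\Lambda d}$ (Theorem 4.3).

Appendix A compares these results with earlier work.

### 1.2 Notation and Organization

We write $|\cdot|$ for the Euclidean norm and $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$, so that $\mathrm{Hel}^2\le\min\{2,\mathrm{KL}\}$. The constant $C_{\rm LSI}(\nu)$ is the least $C$ such that $\mathrm{KL}(\mu\|\nu)\le\frac C2\mathbb E_\mu|\nabla\log(\mu/\nu)|^2$ for all $\mu$. The letters $c,C$ denote positive universal constants. A bar denotes an average over the $m$ chains, and $\theta=1-1/m$.

Section 2 recalls the diffusion framework. Section 3 defines the persistent sampler and describes its output. Section 4 gives the convergence guarantee and the lower bound, and Section 5 discusses them. Related work and proofs are in the appendices.

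## 2 Preliminaries

### 2.1 Posterior diffusion with additive noise

For $h>0$, let $\Pi_h$ be the law of $(Z,X)$, where $X\sim q$ and $Z\mid X\sim N(X,hI_d)$. Write
$$\Pi_h(z,x)=q_h(z)\,p_h(x|z),\qquad D_h(z)=\int x\,p_h(x|z)\,dx .$$
Thus $p_h$ is the posterior denoising density. Tweedie's formula reads $h\nabla\log q_h(z)=D_h(z)-z$.

The Ornstein–Uhlenbeck forward process at time $t$, multiplied by $e^t$, has law $q_{e^{2t}-1}$. From now on $h=e^{2T}-1$ corresponds to the terminal time $T$. We use a single clock $u$, with the warm-start on $[0,U]$ and the reverse diffusion afterwards. Set
$$h_u=he^{-(u-U)_+},\qquad \lambda_u=1\ \ (u<U),\qquad \lambda_u=\tfrac12\ \ (u\ge U).$$
Then $\dot h_u=-2(1-\lambda_u)h_u$. After deterministic changes of time and scale, both stages of the ideal sampler become
$$dZ_u=\{D_{h_u}(Z_u)-Z_u\}\,du+\sqrt{2\lambda_uh_u}\,dB_u .$$

### 2.2 Assumptions

Let $\zeta=\hat s_{\rm prior}-\nabla\log\pi_0$ be the error of the learned prior score.

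**Assumption 1 (Regularity).** We have $\log q\in C^2(\mathbb R^d)$, and $\nabla\log q$ and $\zeta$ are Lipschitz.

This assumption is in force throughout. The Lipschitz constants do not enter any bound.

**Assumption 2 (Duality window).** There are $\alpha\ge0$ and $\Lambda\ge1$ such that
$$-\nabla^2\log q\succeq-\alpha I_d,\qquad \gamma:=1-\alpha h>0,\qquad C_{\rm LSI}(q_h)\le\Lambda h .$$

Assumption 2 holds, for some $\Lambda$, at every terminal time allowed by Theorem 3.8 of Chang et al. (2025). It makes $p_{h_u}(\cdot|z)$ strongly log-concave with parameter $\gamma/h_u$.

## 3 The Persistent Sampler and Its Output

### 3.1 The dynamics

The persistent sampler replaces the denoiser by the current average of the chains:
$$
\begin{aligned}
dZ_u&=(\bar X_u-Z_u)\,du+\sqrt{2\lambda_uh_u}\,dB_u,\\
dX^i_u&=\tau_u\{h_u(\nabla\log q+\zeta)(X^i_u)+Z_u-X^i_u\}\,du+\sqrt{2\tau_uh_u}\,dB^i_u,\quad 1\le i\le m .
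\end{aligned}\tag{3.1}
$$
The Brownian motions are independent. The *speed* $\tau_u>0$ is deterministic, locally Lipschitz, and equal to a constant $\tau$ on $[0,U]$.

Alternating one outer step of size $\Delta u$ with $N_{\rm in}$ inner Langevin steps of size $\Delta s$ is an Euler splitting of (3.1), with $\tau_u=N_{\rm in}\Delta s/(h_u\Delta u)$. All our results concern (3.1) itself.

### 3.2 One chain and several chains

**Proposition 3.1 (One chain is exact).** *Let $m=1$ and $\zeta=0$. If $(Z_0,X_0^1)\sim\Pi_h$, then $(Z_u,X^1_u)\sim\Pi_{h_u}$ for all $u$. For any initial law,*
$$\sup_{u\ge U}\|\mathrm{law}(Z_u)-q_{h_u}\|_{\rm TV}\to0\quad\text{as }U\to\infty.$$

**Proposition 3.2 (Loss of variance).** *Let $q=N(0,\nu I_d)$ and $\zeta=0$, and start (3.1) from the invariant law of its warm-start stage. Then*
$$Z_u\sim N\big(0,(\nu+h_u-\theta A_u)I_d\big),$$
*where $A_u>0$ does not depend on $m$. For $u\le U$, we have $A_u=\nu/\{1+\tau(1+h/\nu)\}$.*

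The proofs are in Appendix B.1. The lag of the chains acts as a friction on the outer particle, and the fluctuations of one chain compensate for it exactly. Averaging reduces the fluctuations but leaves the friction.

### 3.3 Mode voting

Let $\mu_0=0$ and $\mu_k=ae_k$ for $1\le k\le d$, where $a>0$ and $e_1,\dots,e_d$ is the standard basis. Consider
$$q=\sum_{k=0}^d w_kN(\mu_k,I_d).$$
We start the chains from independent exact draws from $q$, and let $n_k$ be the number drawn from component $k$. Independently, $Z_0\sim N(0,(1+h)I_d)$. This is the usual Gaussian initialization in our coordinates.

The output is $Z_{u_*}$, for any time $u_*$ with $h_{u_*}\le1$. The inner effort, counted in within-mode relaxation times, is
$$\mathcal N=\int_0^{u_*}\tau_u(1+h_u)\,du .$$

**Theorem 3.3 (Mode voting).** *Let $\zeta=0$ and $h\ge64m$, and suppose that every nonzero weight is at least $e^{-a^2/(16m)}$. Given the initial component labels, the following statements hold with probability at least $1-Cmd(1+\mathcal N)e^{-ca^2/m^2}$.*

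*(i) If $w_0=0$ and $n_{k_*}>n_k$ for all $k\ne k_*$, then the output is closer to $\mu_{k_*}$ than to any other $\mu_k$ with $k\ge1$.*

*(ii) If $w_0>0$ and $n_k<m/2$ for all $k\ge1$, then the output is closer to $\mu_0$ than to any $\mu_k$ with $k\ge1$.*

The proof is in Appendix B.2. The theorem concerns terminal times beyond the duality window. Large terminal times are used in practice: Chang et al. take $T=20$ for nonlinear deblurring.

**Example 3.4.** Take $m=20$, and let $a\to\infty$ with $\log(1+\mathcal N)=o(a^2)$.

- Let $d=2$ and $(w_0,w_1,w_2)=(0,0.8,0.2)$. The second mode is returned with probability at most $\mathbb P\{\mathrm{Bin}(20,0.2)\ge10\}+o(1)$, which is eventually below $0.003$. With one chain the probability tends to the correct value $0.2$.
- Let $d=10$, let $w_0=e^{-a^2/320}$, and let the other weights be equal. The Voronoi cell of $\mu_0$ has posterior mass at most $w_0+e^{-a^2/8}$. The output lies in it with probability at least $1-10\binom{20}{10}10^{-10}-o(1)$, which eventually exceeds $0.999$.

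## 4 Convergence Guarantee

In this section $m\ge2$, and the initial chains are conditionally i.i.d. given $Z_0$.

### 4.1 Error decomposition

Let $\rho^Z_u$ be the density of $Z_u$. Suppressing the time argument on the left, define
$$H_0=\mathrm{KL}(\rho_u^Z\|q_{h_u}),\qquad I=h_u\,\mathbb E\Big|\nabla\log\frac{\rho_u^Z}{q_{h_u}}(Z_u)\Big|^2,\qquad \mathcal E=h_u\,\mathbb E|\zeta(X^1_u)|^2,$$
$$K_k=\mathbb E\,\mathrm{KL}\big\{\mathrm{law}(X_u^1,\dots,X_u^k\mid Z_u)\,\big\|\,p_{h_u}(\cdot|Z_u)^{\otimes k}\big\}.$$
Put $\bar K=K_m/m$ and $\epsilon_u=1/(\gamma^2\tau_u)$. The quantity $H_1=H_0+K_1$ is the divergence of $(Z_u,X_u^1)$ from $\Pi_{h_u}$.

**Proposition 4.1 (Error decomposition).** *Suppose that Assumption 2 holds, $H_1(0)<\infty$, and $\epsilon_u\le1/16$. Then $H_0,H_1,\bar K$ are locally absolutely continuous and, almost everywhere,*
$$\dot H_0\le-\tfrac14I+\tfrac2\gamma K_1,\tag{4.1}$$
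$$\dot H_1\le-\gamma\tau_uK_1+4\epsilon_u(I+2d)+\tfrac2\gamma\bar K+\tau_u\mathcal E,\tag{4.2}$$
$$\dot{\bar K}\le-\gamma\tau_u\bar K+\tfrac12(I+2d)+\tau_u\mathcal E.\tag{4.3}$$

The proof is in Appendix C.2. The three inequalities control the outer particle, one tagged chain, and the whole ensemble. Their coefficients do not involve $m$.

### 4.2 Non-asymptotic convergence rate

We measure the prior score error by
$$\eta=\log\mathbb E_q\exp\big(50\Lambda h\gamma^{-2}|\zeta|^2\big).$$

**Theorem 4.2 (Convergence).** *Suppose that Assumption 2 holds, $H_1(0)<\infty$, $\tau\ge16/\gamma^2$, and $\tau_u$ is nondecreasing. Then for every $m\ge2$ and $u\ge U$,*
$$\mathrm{KL}(\rho^Z_u\|q_{h_u})\le \underbrace{2e^{-U/(10\Lambda)}H_1(0)}_{\text{initialization}}+\underbrace{2\eta}_{\text{prior score}}+\underbrace{\frac{54d}{\gamma^4}\Big(\frac{10\Lambda}{\tau^2}+\int_U^u\frac{dr}{\tau_r^2}\Big)}_{\text{persistence}}.$$

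The proof is in Appendix C.3. For constant speed the integral equals $\tau^{-2}\log(h/h_u)$. For the schedule
$$\tau_u=\tau\{1+(u-U)_+\},\tag{4.4}$$
it is at most $\tau^{-2}$, so the bound needs no early stopping.

The prior score term is amplified by neither $m$ nor $\tau$. In terms of the condition number $\kappa_{\mathbf y}=\sup q/\pi_0$,
$$\eta\le\kappa_{\mathbf y}\,\mathbb E_{\pi_0}\big\{\exp(50\Lambda h\gamma^{-2}|\zeta|^2)-1\big\}.$$
This exponential moment is a stronger requirement than the $L^2$ accuracy assumed by Chang et al.

### 4.3 The sharp speed threshold

Let $\zeta=0$ and use the schedule (4.4). Start from independent $Z_0\sim N(0,(1+h)I_d)$ and $X_0^i\sim N(0,I_d)$. The error that a long warm-start cannot remove is
$$\mathrm{Err}_m(q,h,\tau)=\limsup_{U\to\infty}\ \limsup_{u\to\infty}\ \mathrm{Hel}^2(\rho_u^Z,q).$$
By Proposition 3.1, $\mathrm{Err}_1=0$. Let $\mathcal C(d,\Lambda)$ be the class of pairs $(q,h)$ in dimension $d$ that satisfy Assumptions 1 and 2 with $\gamma\ge1/2$.

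**Theorem 4.3 (Sharp threshold).** *There are universal constants $c,C,C_0>0$ such that, for all $m\ge2$, $d\ge1$ and $\Lambda,\tau\ge C_0$,*
$$c\min\Big\{1,\frac{\Lambda d}{\tau^2}\Big\}\le\sup_{(q,h)\in\mathcal C(d,\Lambda)}\mathrm{Err}_m(q,h,\tau)\le C\min\Big\{1,\frac{\Lambda d}{\tau^2}\Big\}.$$

The proof is in Appendix D. The lower bound uses a wide Gaussian with an asymmetric periodic ripple in its potential. On this posterior the sampler acts as a thermal ratchet: the mismatch between friction and noise creates a constant force of order $1/\tau$. When $\Lambda\le\tau^2$, this force moves the mean of each coordinate by order $\sqrt\Lambda/\tau$ posterior standard deviations. The example satisfies Assumption 2, although not the sufficient tail condition from which Chang et al. derive their window.

## 5 Discussion

For restarted chains, increasing $m$ reduces the Monte Carlo error. For persistent chains, it does not change the order of the worst-case error inside the duality window, and beyond the window it can suppress minor modes. In continuous time the remedy is simple. For the same inner work, one can run $m$ independent one-chain samplers, each of which is exact once its warm-start has mixed.

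We have not analyzed time discretization or state-dependent step sizes, and we make no claim about the size of these effects in the experiments of Chang et al. At a finite step size, averaging may reduce the discretization error. Balancing that gain against the bias found here is a natural next question.

## Outline of Appendices

Appendix A reviews related work. Appendix B proves the results of Section 3. Appendix C proves Proposition 4.1 and Theorem 4.2. Appendix D proves Theorem 4.3.

## A Related Work

### A.1 Monte Carlo diffusion samplers

The guarantees of Huang et al. (2024), Chang et al. (2025), Duan et al. (2026) and Kellermann (2026) rest on the accuracy of the drift estimate at each query. In (3.1) with fixed $m$, that estimate is inaccurate at every speed. Cordero-Encinar et al. (2025) replace nested sampling by a slow–fast system and justify it by averaging. To our knowledge, the effect of the number of persistent chains on the output has not been determined before.

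Proposition 3.1 is elementary. The joint law in it is the one underlying split Gibbs samplers (Vono et al., 2019).

### A.2 Two-scale and two-temperature dynamics

Quantitative averaging results are available for latent-variable estimation (Akyildiz et al., 2024) and for persistent contrastive divergence (Valsecchi Oliva et al., 2025). Entropy estimates based on conditional log-Sobolev inequalities appear in Legoll and Lelièvre (2010) and Hartmann et al. (2020).

The closest model is the two-temperature Langevin system of Alberici et al. (2024), who prove convergence as the time scales separate. Our warm-start is such a system, with temperature ratio $m$ and fast dimension $md$. Theorems 4.2 and 4.3 are uniform in this ratio, are jointly sharp in $d,\Lambda,\tau$, and include the reverse diffusion down to zero noise.

In equilibrium models, coupling replicas to a center is known to sharpen its law (Baldassi et al., 2016). Ratchets driven by unequal temperatures are classical; see Reimann (2002).

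### A.3 Proof techniques

Our comparison of entropies of different numbers of chains follows an idea of Lacker (2023). Inequality (C.4) adapts an integration by parts of Chewi et al. (2022). We treat score error by an exponential moment as in Yang and Wibisono (2022). See Cao et al. (2026) for failures of Langevin dynamics under $L^2$ error alone.

## B Proofs for Section 3

### B.1 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The inner dynamics preserves $p_{h_u}(\cdot|z)$ for each $z$. Since $(x-z)\Pi_{h_u}=h_u\nabla_z\Pi_{h_u}$, the outer part of the Fokker–Planck operator gives
$$\lambda_uh_u\Delta_z\Pi_{h_u}-\nabla_z\cdot\{(x-z)\Pi_{h_u}\}=\tfrac12\dot h_u\Delta_z\Pi_{h_u}=\partial_u\Pi_{h_u}.$$
The drift is Lipschitz, so the Fokker–Planck equation has a unique probability solution. This proves the first claim.

The warm-start is a nondegenerate diffusion with invariant probability $\Pi_h$, and hence converges to it in total variation. The reverse stage cannot increase this distance. ∎

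*Proof of Proposition 3.2.* The pair $(Z,\bar X)$ solves the linear system for $m=1$, with the inner noise multiplied by $m^{-1/2}$. Run the warm-start from time $-\infty$, and split the solution into independent parts driven by the outer and inner noises.

Let $A_u$ be the coordinate variance of the inner part of $Z_u$ when $m=1$. The total variance is then $\nu+h_u$, by Proposition 3.1. For general $m$ it is therefore $\nu+h_u-A_u+A_u/m$.

Put $k=1+h/\nu$. In stationarity, the covariance entries $A,A',A''$ of the inner part of $(Z,X^1)$ satisfy
$$A'=A,\qquad kA''=A'+h,\qquad A''-A'+\tau(A-kA')=0 .$$
This gives $A=\nu/(1+\tau k)$ and $A''>A$. The covariance matrix is thus positive definite, and it remains so under the linear evolution. ∎

### B.2 Proof of Theorem 3.3

Condition on the initial labels $j_1,\dots,j_m$. Put $\bar\mu=m^{-1}\sum_i\mu_{j_i}$ and $\beta=a/(2m)$. We may assume that $de^{-a^2/(16m)}<1/(8m)$, since otherwise the probability bound is trivial. Write
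$$\nabla\log q(x)=-x+f(x),\qquad f=\sum_k r_k\mu_k,\qquad r_k(x)\propto w_ke^{\mu_k\cdot x-|\mu_k|^2/2},\qquad \sum_kr_k=1 .$$
In particular, the $k$th coordinate of $f$ is $f_k=ar_k$.

*Step 1. Control the Gaussian part.* Let $(G,G^1,\dots,G^m)$ solve (3.1) for the target $N(0,I_d)$ with the same Brownian motions. Start it from $G_0=Z_0-\bar\mu$ and $G_0^i=X_0^i-\mu_{j_i}$. Fix one coordinate.

The mean $g$ of $G$ and the common mean $\bar g$ of the $G^i$ solve
$$\dot g=\bar g-g,\qquad \dot{\bar g}=\tau_u\{g-(1+h_u)\bar g\}.$$
The off-diagonal coefficients are nonnegative, so the system preserves order. Since $e^{-u}\le h_u/h$, the pair $(a/h+ae^{-u},\,a/h)$ is a supersolution. Hence $|\bar g_u|\le a/h$ and $|g_{u_*}|\le2a/h$. Both are at most $\beta/16$.

The initial covariance of $(G,\bar G)$ is $\mathrm{diag}(1+h,1/m)$. As $h\ge3$, it is at most twice the covariance of $\Pi_h$ for the standard Gaussian target. The covariance of a linear system is monotone in the initial and noise covariances. Proposition 3.1 therefore gives $\mathrm{Var}\,G_u\le2(1+h_u)$ and $\mathrm{Var}\,\bar G_u\le2$. Moreover, $G^i-\bar G$ is an Ornstein–Uhlenbeck process with variance at most $1$.

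Now use the clock $\int\tau_u(1+h_u)\,du$. The centered process $G^i$ has a centered Gaussian drift of bounded variance, and its diffusion coefficient is at most $\sqrt2$. Its supremum over a unit interval is bounded by the sum of its initial absolute value, the integrated absolute drift, and the supremum of a martingale. All three are sub-Gaussian with universal constants.

By a union bound, the following event has the probability stated in the theorem:
$$\max_i\sup_{u\le u_*}\|G_u^i\|_\infty\le\beta/8,\qquad\|G_{u_*}\|_\infty\le\beta/8.\tag{B.1}$$
The rest of the proof is deterministic on (B.1).

*Step 2. A comparison principle.* Put $V=Z-G$, $V^i=X^i-G^i$, and $\bar f=m^{-1}\sum_if(X^i)$. Then $V_0=\bar V_0=\bar\mu$, $V_0^i=\mu_{j_i}$, and
$$\dot V=\bar V-V,\qquad \dot V^i=\tau_u\big\{V-V^i+h_u\big(f(X^i)-V^i\big)\big\}.$$
Let $\ell$ be an affine function. Order preservation gives two implications on any initial time interval:

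(a) If $\ell(\bar\mu)\ge\beta/2$ and $\ell(\bar f)\ge\beta/2$, then $\ell(V)\ge\beta/2$.

(b) If also $\ell(\mu_{j_i})\ge\beta/2$ and $\ell(f(X^i))\ge\beta/2$, then $\ell(V^i)\ge\beta/2$.

*Step 3. A chain can switch only to the winner.* In case (ii), set $k_*=0$. Let $\sigma$ be the first time at which
$$\sum_{k\notin\{j_i,k_*\}}r_k(X^i)\ge\frac1{8m}\quad\text{for some }i.$$
Before $\sigma$, we have $\bar f_k\le an_k/m+\beta/4$ for every $k\ge1$ with $k\ne k_*$.

In case (i), take $j,k\ge1$ with $k\notin\{j,k_*\}$, and set
$$\ell(x)=\Big(1-\frac1{2m}\Big)x_{k_*}+\frac1{2m}x_j-x_k.$$
Before $\sigma$, we also have $\bar f_{k_*}\ge an_{k_*}/m-\beta/4$. Thus
$$\ell(\bar f)\ge\frac{a(n_{k_*}-n_k)}m-\beta-\frac\beta2\ge\frac\beta2 .$$
If $j_i=j$, then $\ell(f(X^i))\ge\beta(1-\frac1{8m})-\frac\beta4\ge\frac\beta2$. The initial conditions in (a) and (b) hold as well.

By (b) and (B.1), $\ell(X^i)\ge\beta/4$ on $[0,\sigma\wedge u_*]$ whenever $j_i=j$. Hence $\max\{X^i_{k_*},X^i_{j_i}\}-X^i_k\ge\beta/4$.

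In case (ii), take $\ell(x)=a/2-x_k$ with $k\ge1$. Since $n_k\le(m-1)/2$, we have $\ell(\bar f)\ge3\beta/4$ before $\sigma$. If $j_i\ne k$, then $\ell(f(X^i))\ge a/2-\beta/4\ge\beta/2$. The initial conditions hold again, so $X^i_k\le a/2-\beta/4$ on $[0,\sigma\wedge u_*]$.

In both cases, for $k\notin\{j_i,k_*\}$ and on this closed interval,
$$r_k(X^i)\le e^{a^2/(16m)}e^{-a\beta/4}=e^{-a^2/(16m)} .$$
These terms sum to less than $1/(8m)$. By continuity, $\sigma>u_*$.

*Step 4. Conclusion.* Apply (a) and (B.1) at time $u_*$, taking $j=k_*$ in case (i). The coordinates of the output satisfy $Z_{k_*}>Z_k$ for all $k\ne k_*$ in case (i), and $Z_k<a/2$ for all $k$ in case (ii). These are the two claims. ∎

## C Proofs of the Convergence Guarantee

### C.1 Entropy identities

We use the following standard fact (Bakry et al., 2014). If $\nu$ is $b$-strongly log-concave, then $C_{\rm LSI}(\nu)\le1/b$ and $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)/b$. The next lemma is a form of the entropy balance of Föllmer (1986).

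**Lemma C.1.** *On a bounded time interval, let $d\Xi_u=\beta_u\,du+\sqrt{2A_u}\,dB_u$. Assume that $\beta$ is adapted with $\mathbb E\int|\beta_u|^2du<\infty$, and that $A_u$ is deterministic, bounded and uniformly positive definite. Suppose that $\Xi_0$ has finite entropy and second moment. Then the density $\rho_u$ of $\Xi_u$ has time-integrable Fisher information, its entropy is absolutely continuous, and*
$$\frac d{du}\int\rho_u\log\rho_u=\mathbb E\big(\beta_u\cdot\nabla\log\rho_u-\nabla\log\rho_u\cdot A_u\nabla\log\rho_u\big).\tag{C.1}$$
*Let $\nu_u$ be a positive classical solution of the Fokker–Planck equation with the same $A_u$ and a Lipschitz drift $\beta^0_u$, and suppose that $\nabla^2\log\nu_u$ is bounded. Then, with $g=\nabla\log(\rho_u/\nu_u)$,*
$$\frac d{du}\mathrm{KL}(\rho_u\|\nu_u)=\mathbb E\{(\beta_u-\beta^0_u)\cdot g-g\cdot A_ug\}.\tag{C.2}$$

*Proof.* Let $\Xi^\varepsilon=\Xi+\sqrt\varepsilon N$, with $N$ an independent standard Gaussian. Its density $\rho^\varepsilon$ is smooth and positive, and its score has linear growth. Integration by parts gives (C.1) for $\Xi^\varepsilon$.

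The integral $\int\rho_u^\varepsilon\log\rho_u^\varepsilon$ is bounded below in terms of the second moment. At the initial time it is at most $\int\rho_0\log\rho_0$. Young's inequality therefore bounds the integrated Fisher information uniformly in $\varepsilon$. By lower semicontinuity the bound holds for $\rho$.

It follows that $\nabla\log\rho_u^\varepsilon(\Xi_u^\varepsilon)=\mathbb E\{\nabla\log\rho_u(\Xi_u)\mid\Xi_u^\varepsilon\}$ converges to $\nabla\log\rho_u(\Xi_u)$ in $L^2(du\,d\mathbb P)$. The entropies also converge, which proves (C.1).

For (C.2), apply Itô's formula to $\log\nu_u(\Xi_u)$, and use $\mathbb E\,\nabla\cdot F=-\mathbb E\,F\cdot\nabla\log\rho_u$ for Lipschitz vector fields $F$. ∎

The lemma applies to $Z$, to $(Z,X^1)$, and to the full system. Indeed, $\Pi_h$ is sub-Gaussian under Assumption 2, so $H_1(0)<\infty$ gives the required initial moments and entropies.

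### C.2 Proof of Proposition 4.1

Fix $u$. In this proof we abbreviate $h_u,\tau_u,\epsilon_u,\lambda_u,p_{h_u}$ to $h,\tau,\epsilon,\lambda,p$.

*Step 1. Preliminary estimates.* Define
$$s=\frac{D_h(z)-z}{\sqrt h},\qquad\xi_i=\frac{x_i-D_h(z)}{\sqrt h},\qquad v(z)=\int|\xi_1|^2p(x_1|z)\,dx_1 .$$
The matrix $\nabla D_h=\mathrm{Cov}_p(X)/h$ is bounded. Differentiation gives
$$
\begin{gathered}
\sqrt h\,\nabla_z\log p(x_i|z)=\xi_i,\qquad \sqrt h\,\nabla_z\cdot\xi_i=-v,\qquad\sqrt h\,\nabla\cdot s=v-d,\\
h\,\partial_h\log p(x_i|z)=s\cdot\xi_i+\tfrac12(|\xi_i|^2-v).
\end{gathered}\tag{C.3}
$$
Expand the square in $I$, discard $h\mathbb E|\nabla\log\rho^Z|^2$, and integrate the cross term by parts. This yields
$$M:=\mathbb E(|s|^2+2v)\le I+2d.\tag{C.4}$$

Let $W^2=h^{-1}\mathbb E\,W_2^2\{\mathrm{law}(X^1|Z),p(\cdot|Z)\}$. The transport inequality gives $W^2\le2K_1/\gamma$.

By the chain rule,
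$$K_k-K_{k-1}=\mathbb E\,\mathrm{KL}\{\mathrm{law}(X^k\mid Z,X^1,\dots,X^{k-1})\,\|\,p(\cdot|Z)\}.$$
Exchangeability and convexity show that these increments are nondecreasing. Hence $K_1\le K_2/2\le\bar K$.

*Step 2. The outer particle.* The drift of $Z$ is $\sqrt h(s+\bar\xi)$, and the reference drift for $q_{h_u}$ is $\sqrt h\,s$. Also $\mathbb E|\mathbb E(\bar\xi|Z)|^2\le W^2$. By (C.2),
$$\dot H_0\le-\lambda I+\sqrt I\,W\le-I/4+W^2 .$$
This proves (4.1).

*Step 3. One tagged chain.* By Proposition 3.1, we may use the exact one-chain dynamics as reference. Let $g_z$ and $g_x$ be $\sqrt h$ times the two gradients of $\log\{\mathrm{law}(Z,X^1)/\Pi_h\}$. By (C.2) and exchangeability,
$$\dot H_1=-\lambda\mathbb E|g_z|^2+\theta\,\mathbb E\{(\xi_2-\xi_1)\cdot g_z\}-\tau\mathbb E|g_x|^2+\tau\,\mathbb E(\sqrt h\,\zeta\cdot g_x).$$
The log-Sobolev inequality gives $\mathbb E|g_x|^2\ge2\gamma K_1$. The last two terms are therefore at most
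$$-\tfrac34\tau\mathbb E|g_x|^2+\tau\mathcal E\le-\tfrac32\gamma\tau K_1+\tau\mathcal E.\tag{C.5}$$
Young's inequality and the transport inequality, conditionally on $(Z,X^1)$, give
$$\theta\,\mathbb E(\xi_2\cdot g_z)-\lambda\mathbb E|g_z|^2\le\tfrac12\mathbb E|\mathbb E(\xi_2\mid Z,X^1)|^2\le\frac{K_2-K_1}\gamma\le\frac{2\bar K}\gamma .\tag{C.6}$$

For the remaining term, integrate by parts in $z$ using (C.3):
$$-\mathbb E(\xi_1\cdot g_z)=\mathbb E(|\xi_1|^2-v+s\cdot\xi_1).$$
The integrand on the right has mean zero under $p(\cdot|z)$. An optimal coupling given $Z$ thus bounds the right side by
$$W^2+W\big(2\sqrt{\mathbb Ev}+\sqrt{\mathbb E|s|^2}\big)\le\frac{2K_1}\gamma+\sqrt{\frac{6MK_1}\gamma}\le\Big(\frac18+\frac38\Big)\gamma\tau K_1+4\epsilon M .$$
The last step uses $\gamma^2\tau\ge16$ and Young's inequality. Combining this with (C.4)–(C.6) proves (4.2).

*Step 4. The ensemble.* Let $\rho$ be the full density, so that
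$$K_m=\int\rho\log\rho-\int\rho^Z\log\rho^Z-\sum_i\mathbb E\log p(X^i|Z).$$
We differentiate by (C.1) and Itô's formula, and collect three contributions.

The motion of the chains contributes at most $m(-\frac32\gamma\tau\bar K+\tau\mathcal E)$. This follows as in (C.5), using the log-Sobolev inequality for $p^{\otimes m}$.

Next, let $\Gamma=\sqrt h\,\nabla_z\log(\rho/\rho^Z)$, which satisfies $\mathbb E(\Gamma|Z)=0$. The motion of $Z$ contributes to the first two terms
$$\mathbb E(\bar\xi\cdot\Gamma)-\lambda\mathbb E|\Gamma|^2\le\tfrac12\mathbb E|\bar\xi|^2 .$$

Finally, by (C.3), the motion of $Z$ and the change of $h$ contribute to the last term
$$m\,\mathbb E\big\{(2\lambda-1)(v-s\cdot\bar\xi)-|\bar\xi|^2+(1-\lambda)|\xi_1|^2\big\}.$$

Add the last two contributions and divide by $m$. If $\lambda=1$, the result is at most $\mathbb E(v+|s|^2/2)=M/2$. If $\lambda=1/2$, it is at most
$$\tfrac12\mathbb E|\xi_1|^2\le\mathbb Ev+W^2\le M/2+\gamma\tau\bar K/8 .$$
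Together with (C.4), this proves (4.3). ∎

### C.3 Proof of Theorem 4.2

Set $L=H_0+4\epsilon_uH_1+16\epsilon_u^2\bar K$. The weights are nonincreasing in $u$, and $24\epsilon_u^2\le1/8$. Adding (4.1)–(4.3) with these weights gives
$$\dot L\le-\tfrac18I-2K_1-8\epsilon_u\bar K+48d\epsilon_u^2+5\gamma^{-2}\mathcal E.\tag{C.7}$$
Since $\mathrm{KL}(\mathrm{law}(X^1_u)\|q)\le H_1$, the Donsker–Varadhan inequality yields
$$5\gamma^{-2}\mathcal E\le\frac{h_u}h\cdot\frac{H_0+K_1+\eta}{10\Lambda}.$$

On $[0,U]$ we have $I\ge2H_0/\Lambda$ and $L\le\frac54H_0+\frac14K_1+\epsilon_0\bar K$. Therefore $\dot L\le(\eta-L)/(10\Lambda)+48d\epsilon_0^2$. Initially $\bar K=K_1$, so $L(0)\le\frac54H_1(0)$. It follows that
$$L(U)\le\tfrac54e^{-U/(10\Lambda)}H_1(0)+\eta+480\Lambda d\epsilon_0^2.\tag{C.8}$$

For $u\ge U$ we have $\dot L\le\frac1{10}e^{-(u-U)}(L+\eta)+48d\epsilon_u^2$. Gronwall's inequality gives
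$$L(u)+\eta\le e^{1/10}\Big\{L(U)+\eta+48d\int_U^u\epsilon_r^2\,dr\Big\}.$$
Insert (C.8), and use $H_0\le L$ and $e^{1/10}<1.11$. ∎

## D Proof of Theorem 4.3

The upper bound follows from Theorem 4.2, because $q_{h_u}\to q$ in $L^1$. For the lower bound we construct an example in dimension one and then take products.

We use the weighted Pinsker inequality of Bolley and Villani (2005) in the following form. If $\mathbb E_\nu e^{b|g|}\le B$ with $b>0$, then
$$|\mathbb E_\mu g-\mathbb E_\nu g|\le C_{b,B}\big\{\sqrt{\mathrm{KL}(\mu\|\nu)}+\mathrm{KL}(\mu\|\nu)\big\}.\tag{D.1}$$

### D.1 An asymmetric periodic potential

Let $P$ be smooth and periodic, with $|P''|\le1/4$. Write $\langle\cdot\rangle$ for the average over a period. Define
$$p(x|y)\propto e^{-P(x)-(x-y)^2/2},\qquad\omega(y)\propto\int e^{-P(x)-(x-y)^2/2}dx,\qquad\langle\omega\rangle=1 .$$
In this appendix, $D(y)$ and $v(y)$ are the mean and variance of $p(\cdot|y)$, and $\xi=x-D(y)$. The function $b=\omega'/\omega=D(y)-y$ is periodic, and $D'=v$.

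Introduce the Stein kernel and its primitive,
$$S(y,x)=\frac1{p(x|y)}\int_x^\infty\{t-D(y)\}\,p(t|y)\,dt,\qquad\chi(y,x)=\int_y^xS(y,t)\,dt .$$
Then $\mathcal L_0\chi=-\xi$, where $\mathcal L_0=\partial_x^2+\{y-x-P'(x)\}\partial_x$. Set
$$J=\big\langle\mathbb E_p\{\chi\,(\xi^2-v+b\xi)\}\big\rangle .$$

**Lemma D.1.** *The functions $\chi,\partial_y\chi,\partial_y^2\chi$ are $O(1+|\xi|)$, with constants depending only on $P$. Moreover, $P$ can be chosen so that $J\ne0$.*

*Proof.* We have
$$S(y,x)=\int_0^\infty\{x+t-D(y)\}\,e^{P(x)-P(x+t)-(x-y)t-t^2/2}\,dt .$$
For $x\ge y$, differentiation under the integral shows that $S$ and its first two $y$-derivatives are bounded. For $x\le y$, use the corresponding integral over the left tail. Since $y\mapsto S(y,y)$ is smooth and periodic, the growth bounds follow.

Let $\Phi=-\log p(\cdot|y)$. The function $\frac43\Phi'(x)-x$ is nondecreasing, so
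$$0\le S\,p=\mathrm{Cov}_p(X,\mathbf 1_{X>x})\le\tfrac43\,\mathrm{Cov}_p\{\Phi'(X),\mathbf 1_{X>x}\}=\tfrac43\,p .$$
Thus $\chi$ is $\frac43$-Lipschitz in $x$. The Poincaré inequality then bounds $|\mathrm{Cov}_p(\chi,\xi^2)|$ by a universal constant. Integration by parts gives $\mathbb E_p(\chi\xi)=\mathbb E_pS^2$. Hence $J=\langle b\,\mathbb E_pS^2\rangle+O(1)$, uniformly in $P$.

Now take
$$P(x)=N^2\varphi(x/N),\qquad\varphi(r)=t_0\big(\sin r+\tfrac12\sin2r\big),\qquad0<t_0\le\tfrac1{12}.$$
For $y=N\{r+\varphi'(r)\}$, the mode of $p(\cdot|y)$ is $Nr$. As $N\to\infty$, the density recentered at its mode converges pointwise to that of $N(0,1/\{1+\varphi''(r)\})$. It is dominated by $Ce^{-3x^2/8}$.

Consequently $b=-N\varphi'(r)+O(1)$. By bounded convergence, $\mathbb E_pS^2\to\{1+\varphi''(r)\}^{-2}$. Changing variables from $y$ to $r$ gives
$$\lim_{N\to\infty}\frac JN=-\frac1{2\pi}\int_0^{2\pi}\frac{\varphi'}{1+\varphi''}\,dr=-\frac1{2\pi}\int_0^{2\pi}\varphi'(\varphi'')^2\,dr+O(t_0^4)=-\frac34t_0^3+O(t_0^4).$$
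Choose $t_0$ small and then $N$ large. ∎

Fix this $P$. Constants depending on it are universal.

### D.2 The lower bound

Let $1\le R\le\tau$ with $\tau\ge64$, and set
$$\delta=R^{-2},\qquad h=1+\delta,\qquad q(x)\propto\exp\{-P(x)-\delta x^2/(2h)\}.$$
In the variable $Y=Z/h$, the law $\Pi_h$ has density proportional to $\omega(y)e^{-\delta y^2/2}p(x|y)$. We may take $\alpha=1/4$, so $\gamma\ge1/2$. Since $\omega$ is bounded above and below, the Holley–Stroock perturbation principle gives $C_{\rm LSI}(q_h)\le C_1R^2h$ for a universal $C_1$.

*Step 1. Estimates in stationarity.* The warm-start generator, multiplied by $h$, is
$$\partial_y^2+\{b(y)-\delta y+\bar\xi\}\partial_y+\tau h^2\sum_i\mathcal L_0^{(i)}.\tag{D.2}$$
The drift is a bounded smooth perturbation of a stable linear drift, and the noise is nondegenerate. So there is a unique invariant law. It is exchangeable and has all moments. The warm-start converges to it in total variation, and the means converge.

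In Steps 1–3, $\mathbb E$ refers to this invariant law. Averaging (C.7) over time gives $\liminf(2K_1+8\epsilon_0\bar K)\le48\epsilon_0^2$ along the warm-start. Together with (C.8) and lower semicontinuity, this shows that the invariant law satisfies
$$H_0\le CR^2/\tau^2,\qquad K_1\le C/\tau^2,\qquad K_2\le C/\tau.\tag{D.3}$$
By the Donsker–Varadhan inequality, $\mathbb EY^2\le CR^2$ and $\mathbb E\xi_1^2\le C$.

Let $g\in C^1(\mathbb R)$, with $g$ and $g'$ of polynomial growth. Applying (D.2) to a primitive of $g$, and using the transport inequality, gives
$$\mathbb E\{g'+(b-\delta Y)g\}=-\mathbb E(g\,\xi_1),\qquad|\mathbb E(g\,\xi_1)|\le C\tau^{-1}(\mathbb Eg^2)^{1/2}.\tag{D.4}$$

Suppose that $F$ is continuous and periodic with $\langle F\omega\rangle=0$. Then $k_F=\omega^{-1}\int_0^yF\omega$ is periodic and solves $k_F'+bk_F=F$. Taking $g=k_F$ in (D.4) yields
$$|\mathbb EF(Y)|\le C\|F\|_\infty/R.\tag{D.5}$$

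*Step 2. The ratchet force.* Taking $g=1/\omega$ in (D.4) gives $\delta\,\mathbb E(Y/\omega)=\mathbb E(\xi_1/\omega)$. Now apply (D.2) to $\phi=\chi(y,x_1)/\omega(y)$. By exchangeability,
$$\tau h^2\delta\,\mathbb E(Y/\omega)=\mathbb E\Psi-\delta\,\mathbb E(Y\partial_y\phi),\qquad\Psi=\partial_y^2\phi+\Big(b+\frac{\xi_1}m+\theta\xi_2\Big)\partial_y\phi .$$
By Lemma D.1, $\delta\,\mathbb E(Y\partial_y\phi)=O(1/R)$ and $|\Psi|\le C(1+\xi_1^2+\xi_2^2)$.

Let $\mathbb E_\circ$ denote expectation when $y$ has density proportional to $\omega$ on one period, and $x_1,x_2$ are conditionally independent with law $p(\cdot|y)$. Apply (D.1) conditionally on $Y$, with the bound on $K_2$ in (D.3), and then apply (D.5). This gives
$$\mathbb E\Psi=\mathbb E_\circ\Psi+O(\tau^{-1/2}+R^{-1}).$$

The functions $\phi$ and $\xi$ are unchanged when $x$ and $y$ are shifted together by a period. For functions $g$ with this invariance and polynomial growth, integration by parts gives $\mathbb E_\circ\partial_yg=-\mathbb E_\circ\{(b+\xi_1)g\}$. Use this first with $g=\partial_y\phi$ and then with $g=\xi_1\phi$. Since $\mathbb E_\circ(\xi_2\partial_y\phi)=0$, we get
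$$\mathbb E_\circ\Psi=-\theta\,\mathbb E_\circ(\xi_1\partial_y\phi)=\theta\,\mathbb E_\circ\{\phi(\xi_1^2-v+b\xi_1)\}=\theta J .$$
As $R\le\tau$, we conclude that, uniformly in $m$,
$$\mathbb E(Y/\omega)=\frac{R^2}{\tau h^2}\{\theta J+O(R^{-1/2})\}.\tag{D.6}$$

*Step 3. The displacement of the mean.* Let $F=1/\omega-1$, which satisfies $\langle F\omega\rangle=0$. Taking $g=yk_F$ in (D.4) gives
$$\mathbb EY=\mathbb E(Y/\omega)+\mathbb E(Yk_F\xi_1)-\mathbb E\{(\delta Y^2-1)k_F\}.$$
The same identity holds under $\Pi_h$, where the first two terms on the right vanish.

Under the invariant law, the second term is $O(R/\tau)$ by (D.4). The third term differs from its value under $\Pi_h$ by $O(R/\tau)$, by (D.1) and (D.3). Since $q_h$ and $q$ have the same mean, (D.6) gives
$$\mathbb EZ-\mathbb E_qX=\frac{R^2}{\tau h}\{\theta J+O(R^{-1/2})\}.\tag{D.7}$$

*Step 4. The reverse diffusion keeps the displacement.* Return to the sampler with Gaussian initialization, and let $U$ be large. Then (D.7) holds for $\mathbb EZ_U$. By (C.7), (C.8) and (4.4),
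$$\sup_{u\ge U}H_0(u)+\int_U^\infty(I+K_1)\,du\le CR^2/\tau^2 .$$
In the notation of Appendix C.2, $|\mathbb Es|\le\sqrt I$, because $\mathbb E\nabla\log\rho^Z(Z)=0$. Hence
$$\Big|\frac d{du}\mathbb EZ_u\Big|\le\sqrt{h_u}\,\big(\sqrt I+2\sqrt{K_1}\big).$$
Since $\int_U^\infty h_u\,du\le2$, the Cauchy–Schwarz inequality gives $|\mathbb EZ_u-\mathbb EZ_U|\le CR/\tau$.

Recall that $\theta\ge1/2$ and $J\ne0$. For $R$ above a universal constant $R_0$, it follows that
$$|\mathbb EZ_u-\mathbb E_qX|\ge cR^2/\tau\qquad\text{for all }u\ge U .$$

*Step 5. Conclusion.* The density $q_{h_u}$ is at most a constant times a centered Gaussian density of variance at most $4R^2$. Since $H_0\le C$, both $\mathbb EZ_u^2$ and $\mathbb E_qX^2$ are at most $CR^2$. By the Cauchy–Schwarz inequality,
$$|\mathbb EZ_u-\mathbb E_qX|^2\le2\,\mathrm{Hel}^2(\rho_u^Z,q)\,(\mathbb EZ_u^2+\mathbb E_qX^2).$$
Thus $\mathrm{Hel}^2(\rho^Z_u,q)\ge cR^2/\tau^2$.

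For the target $q^{\otimes d}$, the coordinates of (3.1) are independent and the constants in Assumption 2 are unchanged. The affinity $1-\mathrm{Hel}^2/2$ is multiplicative, so
$$\mathrm{Err}_m(q^{\otimes d},h,\tau)\ge c\min\{1,R^2d/\tau^2\}.$$
Choose $R=\min\{\tau,\sqrt{\Lambda/C_1}\}$. Then $(q^{\otimes d},h)\in\mathcal C(d,\Lambda)$, and $R\ge R_0$ if $C_0$ is large enough. This proves the theorem. ∎
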